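\documentclass[10pt,twocolumn]{article}

\usepackage[a4paper,margin=1.8cm,columnsep=0.6cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of the Uniqueness and Multiplicity Theorem for
Two-Player Scalar Discounted Linear Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns linear feedback Nash equilibria (FNE) of scalar
two-player discounted linear-quadratic games with positive cost weights
and a nonzero system parameter. For unequal state weights, Cavalagli,
Bemporad, and Zanon proved that exactly one FNE lies on the bounded branch
of the curve carrying all equilibria, and that further FNE require a system
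parameter of sufficiently large modulus. We give a short, self-contained
proof of their theorem that uses no derivatives and solves no equation
containing radicals. Subtracting the two equilibrium conditions shows that
the closed-loop coefficient alone determines the branch. Adding them gives,
on the bounded branch, one rational equation whose three variable terms are
all decreasing. The same identities sharpen the necessary condition for
multiplicity and settle the case of equal weights. For unequal weights, a
separate convexity argument gives the exact number of FNE.
\end{abstract}

\section{Introduction}
Linear--Quadratic (LQ) games are a basic model of dynamic competition
between players who act on a common state~\cite{basar}. Over an infinite
horizon, even a scalar game can have several feedback Nash equilibria
(FNE). Engwerda studied their number in continuous
time~\cite{engwerda13,engwerda16}. In discrete time, the undiscounted
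two-player game was analyzed geometrically by Nortmann, Monti, Sassano, and
Mylvaganam~\cite{nortmann23}, and with Gr\"obner bases by Salizzoni,
Ouhamma, and Kamgarpour~\cite{salizzoni}. For $N$ players, each gain can be
expressed through one aggregate quantity, which produces an equation with
square roots for every choice of $N$ signs; see~\cite{nortmann25} and, with
discounting,~\cite{cbzN}. The work closest to ours is that of Cavalagli,
Bemporad, and Zanon~\cite{cbz}. When the state weights differ, they place
all FNE of the discounted two-player game on a curve with a bounded and an
unbounded branch. Their Uniqueness and Multiplicity
Theorem~\cite[Thm.~3.1]{cbz} states that the first branch carries exactly
one FNE, and gives a necessary condition for the second to carry any.

The purpose of this paper is to prove that theorem more simply.
Section~\ref{sec:problem} derives the known equilibrium equations from the
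definition of a FNE. In Section~\ref{sec:general}, we take their sum and
difference instead of solving each one for a gain. The difference
identifies the branch, and the sum becomes a term-by-term monotone equation
on the bounded branch. This proves the full theorem, with a stronger
necessary condition for multiplicity. Two complements follow, neither of
which is needed for the main proof: the exact number of FNE for unequal
weights and, in Section~\ref{sec:symmetric}, the equilibria for equal
weights. No proof below relies on a result from the cited works.

\section*{Notation}
Players are numbered so that their state weights satisfy
$\sigma_1\geq\sigma_2$, and we write $\delta=\sigma_1-\sigma_2$. Thus our
indices $1,2$ correspond to $i,-i$ in~\cite{cbz}. Given gains
$k=(k_1,k_2)$ and a system parameter $a$, we set $g_i=-k_i$ and denote the
closed-loop coefficient by $z=a-g_1-g_2$.

\section{Problem Statement}\label{sec:problem}
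Two players control the scalar system
\begin{equation*}
  x_{t+1}=ax_t+u_{1,t}+u_{2,t}
\end{equation*}
by linear feedback $u_{i,t}=k_ix_t$, $k_i\in\mathbb{R}$. Player $i$
minimizes
\begin{equation*}
  V_i(x_0;k)=\sum_{t=0}^{\infty}\gamma^t r_i
  \left(\sigma_ix_t^2+u_{i,t}^2\right),
\end{equation*}
where, throughout the paper, $\sigma_i>0$, $r_i>0$, and $\gamma\in(0,1]$.
Since $x_t=z^tx_0$, for $x_0\neq0$ this cost is infinite when
$\gamma z^2\geq1$, and otherwise equals $r_ix_0^2P_i$ with
\begin{equation*}
  P_i=\frac{\sigma_i+k_i^2}{1-\gamma z^2}>0.
\end{equation*}

\begin{definition}[FNE and stable FNE]
A pair $k$ with $\gamma z^2<1$ is a FNE if, for every $x_0$, neither player
can lower their cost by changing only their own gain. A FNE is stable if
$|z|<1$.
\end{definition}

As in~\cite{cbz}, we assume $a\neq0$. The substitution
$(a,k)\mapsto(-a,-k)$ preserves the costs, so all proofs are written for
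$a>0$.

\begin{proposition}[Characterization of FNE]\label{prop:fne}
Let $a>0$. Then $k$ is a FNE if and only if $g_1,g_2,z>0$ and
\begin{equation}\label{eq:law}
  g_1+\frac{\sigma_1}{g_1}=g_2+\frac{\sigma_2}{g_2}
  =\frac{1}{\gamma z}-z.
\end{equation}
\end{proposition}
\begin{proof}
Either condition implies $\gamma z^2<1$, so assume this inequality.
Replacing $k_i$ by $k_i+h$ is profitable exactly when
\begin{multline*}
  \sigma_i+(k_i+h)^2-P_i\left(1-\gamma(z+h)^2\right)\\
  =2h(k_i+\gamma zP_i)+h^2(1+\gamma P_i)
\end{multline*}
is negative; note that a deviation of infinite cost makes the left side
positive. Hence $k$ is a FNE if and only if $g_i=\gamma zP_i$ for $i=1,2$.
These equalities give $a=z(1+\gamma P_1+\gamma P_2)$, and so force
$z,g_1,g_2>0$. For positive $z$ and $g_i$, multiplying them by
$(1-\gamma z^2)/(\gamma zg_i)$ shows that they are equivalent
to~\eqref{eq:law}.
\end{proof}

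The argument is the usual policy-improvement identity of LQ control. In the
excluded case $a=0$, it shows that $k=0$ is the only FNE. Equivalent forms
of~\eqref{eq:law} appear in~\cite{nortmann25,cbzN,cbz}; our proof departs
from these works in how the equations are solved.

\section{Characterization of Feedback Nash Equilibria}
\subsection{General Setting}\label{sec:general}
We begin with the stability condition assumed in~\cite{cbz}, which is also
proved in~\cite[Prop.~3.2]{cbzN}.

\begin{proposition}\label{prop:stable}
If $\sigma_1>(1-\gamma)^2/(4\gamma^2)$, then every FNE is stable.
\end{proposition}
\begin{proof}
By~\eqref{eq:law} and the arithmetic--geometric mean inequality, every FNE
satisfies
\begin{equation}\label{eq:amgm}
  2\sqrt{\sigma_1}\leq\frac{1}{\gamma z}-z.
\end{equation}
Thus $z\geq1$ would give $2\sqrt{\sigma_1}\leq(1-\gamma)/\gamma$.
\end{proof}

Inequality~\eqref{eq:amgm} and all the results below hold without this
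condition. When it is imposed, they are statements about stable FNE.

For $\sigma_1>\sigma_2$, the first equality in~\eqref{eq:law} has two
solutions $k_2$ for each $k_1\neq0$. In the terminology of~\cite{cbz}, the
one of smaller modulus, $r^-(k_1)$, is the \emph{bounded branch}, and the
other, $r^+(k_1)$, is the \emph{unbounded branch}. Both are odd functions
of $k_1$, so the reduction to $a>0$ preserves them. We will not need their
formulas, because the branch can be read from the sign of
\begin{equation*}
  w=\frac{1}{\gamma z}-a.
\end{equation*}

\begin{lemma}[Difference and sum]\label{lem:sumdiff}
For $g_1,g_2,z>0$, system~\eqref{eq:law} is equivalent to
\begin{align}
  (g_1-g_2)\,w&=\delta,\label{eq:diff}\\
  2g_1g_2+(g_1+g_2)\,w&=\sigma_1+\sigma_2.\label{eq:sum}
\end{align}
If $a>0$ and $\delta>0$, a FNE lies on the bounded branch if and only if
$w>0$.
\end{lemma}
\begin{proof}
Since $a=g_1+g_2+z$, the last member of~\eqref{eq:law} equals $g_1+g_2+w$.
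The system therefore reads
\begin{equation}\label{eq:product}
  g_1(g_2+w)=\sigma_1,\qquad g_2(g_1+w)=\sigma_2,
\end{equation}
whose difference and sum are \eqref{eq:diff} and~\eqref{eq:sum}.

The numbers $|r^\pm(k_1)|$ are the roots of
$y^2-(g_1+\sigma_1/g_1)y+\sigma_2$. This polynomial equals $-\delta<0$ at
$y=g_1$, so $g_1$ lies strictly between them. Hence $g_2$ is the smaller
root if and only if $g_2<g_1$, which by~\eqref{eq:diff} means $w>0$.
\end{proof}

\begin{theorem}[Uniqueness and Multiplicity]\label{thm:main}
Let $a\neq0$ and $\sigma_1>\sigma_2>0$. Then
\begin{itemize}
\item exactly one FNE lies on the bounded branch;
\item if there is more than one FNE, then
\begin{equation}\label{eq:necessary}
  |a|>\sqrt{\sigma_1}+\sqrt{\sigma_1+1/\gamma},
\end{equation}
and in particular $|a|>\sqrt{\sigma_1}+\sqrt{\sigma_1-\sigma_2}$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Existence and uniqueness.} Regard $S=a-z$ and $w=1/(\gamma z)-a$ as
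functions of $z>0$. Both are strictly decreasing, and both are positive
precisely on
\begin{equation*}
  I=\bigl(0,\ \min\{a,\,1/(\gamma a)\}\bigr).
\end{equation*}
By Lemma~\ref{lem:sumdiff}, the FNE on the bounded branch are those with
$z\in I$. For such $z$, the relation $g_1+g_2=S$ and~\eqref{eq:diff} are
equivalent to
\begin{equation}\label{eq:gains}
  g_1=\frac{S+\delta/w}{2},\qquad g_2=\frac{S-\delta/w}{2},
\end{equation}
and then~\eqref{eq:sum} becomes
\begin{equation}\label{eq:F}
  F(z):=S^2+2Sw-\frac{\delta^2}{w^2}=2(\sigma_1+\sigma_2).
\end{equation}
Conversely, each solution $z\in I$ of~\eqref{eq:F} gives a FNE, since
$g_1>0$ by~\eqref{eq:gains} and then $g_2>0$ by~\eqref{eq:product}.

Each of $S^2$, $2Sw$, and $-\delta^2/w^2$ is continuous and strictly
decreasing on $I$. As $z\to0$, we have $S\to a$ and $w\to+\infty$, so
$F\to+\infty$. At the right end of $I$, both $S$ and $w$ stay bounded and
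one of them tends to $0$. Hence $w^2F\to-\delta^2$, and $F$ is eventually
negative. By the Intermediate Value Theorem, \eqref{eq:F} has exactly one
solution in $I$.

\emph{Multiplicity.} Any other FNE has $w<0$, since~\eqref{eq:diff}
excludes $w=0$. Thus $z>1/(\gamma a)$, and~\eqref{eq:amgm} gives
\begin{equation*}
  2\sqrt{\sigma_1}\leq\frac{1}{\gamma z}-z<a-\frac{1}{\gamma a}.
\end{equation*}
For $a>0$, the inequality between the outer members
is~\eqref{eq:necessary}.
\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:stable}
contain~\cite[Thm.~3.1]{cbz}. The proof in~\cite{cbz} factors the
first-order conditions by radicals, selects a root $h_1^-$, confines the
equilibria to a square, finds the extrema of $r^\pm$, and estimates the
derivative of $r^--h_1^-$ in two ranges. In the parametrization
of~\cite{nortmann25,cbzN}, the bounded branch is split between two
equations with radicals, according to the sign of $k_1^2-\sigma_1$.
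Equation~\eqref{eq:F} covers the whole branch at once, and its monotonicity
requires no estimate. The bound~\eqref{eq:amgm} is the known closed-loop
bound of~\cite[Prop.~3.3]{cbzN} and, for $\gamma=1$,
of~\cite{nortmann25}. The sign of $w$ is what converts it
into~\eqref{eq:necessary}.

The FNE on the unbounded branch are not counted in~\cite{cbz}. The next
complement does so.

\begin{theorem}[Number of FNE]\label{thm:count}
Let $a\neq0$ and $\sigma_1>\sigma_2>0$, and let $a^\star$ be the minimum
over $\tau\in\mathbb{R}$ of
\begin{multline*}
  A(\tau)=\tau+\sqrt{\tau^2+\delta}+\sqrt{\tau^2+\sigma_1}\\
  +\sqrt{\tau^2+\sigma_1+1/\gamma}.
\end{multline*}
There are exactly one, two, or three FNE according as $|a|<a^\star$,
$|a|=a^\star$, or $|a|>a^\star$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

The function $A$ comes from a change of variable in the parametrization
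of~\cite{nortmann25,cbzN}, chosen to make it convex. For $\gamma=1$,
geometric and algebraic criteria for the number of FNE were given earlier
in~\cite{nortmann23} and~\cite{salizzoni}, respectively. Since
$a^\star\leq A(0)$ and $A(0)$ exceeds the right side
of~\eqref{eq:necessary} by $\sqrt{\delta}$, that right side cannot be
replaced by a larger quantity independent of $\sigma_2$.

\subsection{Symmetric Setting}\label{sec:symmetric}
When $\delta=0$, equation~\eqref{eq:diff} says that $g_1=g_2$ or $w=0$.
These alternatives give the symmetric and the hyperbolic equilibria
of~\cite[Thms.~3.2 and~3.3]{cbz}.

\begin{theorem}\label{thm:symmetric}
Let $a\neq0$ and $\sigma_1=\sigma_2=\sigma>0$. Exactly one FNE has equal
gains, namely $k_1=k_2=(z_\mathrm{s}-a)/2$, where $z_\mathrm{s}$ is the
middle one of the three real roots of
\begin{equation}\label{eq:cubic}
  z^3-\left(a^2+4\sigma+2/\gamma\right)z+2a/\gamma=0.
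\end{equation}
Other FNE exist if and only if $|a|>\sqrt{\sigma}+\sqrt{\sigma+1/\gamma}$.
They are then exactly $(k_+,k_-)$ and $(k_-,k_+)$, where
\begin{equation}\label{eq:hyperbolic}
  k_\pm=\frac{1-\gamma a^2\pm
  \sqrt{(\gamma a^2-1)^2-4\gamma^2a^2\sigma}}{2\gamma a}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:symmetric}.
\end{proof}

That the hyperbolic equilibria have $z=1/(\gamma a)$ was observed in the
proof of~\cite[Thm.~5.1]{cbz}. Lemma~\ref{lem:sumdiff} shows that the same
value separates the two branches when the weights differ.

\section{Conclusions}
For the scalar two-player discounted LQ game with positive weights, linear
feedback, and $a\neq0$, the Uniqueness and Multiplicity Theorem
of~\cite{cbz} follows from the sum and the difference of the equilibrium
equations. Besides elementary algebra, the proof uses only the
arithmetic--geometric mean inequality and the Intermediate Value Theorem.
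It depends on recovering both gains from their sum and difference, and we
make no claim for games with more players or a higher-dimensional state.

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}
The map $g_1\mapsto\tau=(g_1-\sigma_1/g_1)/2$ is a bijection from
$(0,\infty)$ onto $\mathbb{R}$. Put $m=\sqrt{\tau^2+\sigma_1}$, so that
$g_1+\sigma_1/g_1=2m$. The positive triples $(g_1,g_2,z)$ that
solve~\eqref{eq:law} with $g_2$ the larger root are therefore
\begin{gather*}
  g_1=m+\tau,\qquad g_2=m+\sqrt{m^2-\sigma_2},\\
  z=\sqrt{m^2+1/\gamma}-m,
\end{gather*}
one for each $\tau\in\mathbb{R}$. The three entries add up to $A(\tau)$. By
Proposition~\ref{prop:fne}, the FNE on the unbounded branch correspond
bijectively to the solutions of $A(\tau)=a$. The function $A$ is strictly
convex, because $\sqrt{\tau^2+c}$ is strictly convex for $c>0$, and it
satisfies $A(\tau)>2|\tau|$. So it attains its minimum $a^\star$, and the
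equation has zero, one, or two solutions according as $a<a^\star$,
$a=a^\star$, or $a>a^\star$. Theorem~\ref{thm:main} adds exactly one FNE on
the bounded branch.

\subsection{Proof of Theorem~\ref{thm:symmetric}}\label{app:symmetric}
We apply Proposition~\ref{prop:fne} and Lemma~\ref{lem:sumdiff}. If
$g_1=g_2=(a-z)/2$, then positivity means $0<z<a$, equation~\eqref{eq:diff}
holds automatically, and \eqref{eq:sum} multiplied by $2z$
is~\eqref{eq:cubic}. We locate the roots by sign changes, as is done
in~\cite[Appendix~A]{cbzN}. The monic cubic equals $2a/\gamma>0$ at $0$ and
$-4\sigma a<0$ at $a$. It thus has exactly one root in each of
$(-\infty,0)$, $(0,a)$, and $(a,\infty)$.

If $g_1\neq g_2$, then \eqref{eq:diff}--\eqref{eq:sum} are equivalent to
$w=0$ and $g_1g_2=\sigma$, that is,
\begin{equation*}
  g_1+g_2=a-\frac{1}{\gamma a},\qquad g_1g_2=\sigma.
\end{equation*}
Distinct positive solutions exist if and only if
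$a-1/(\gamma a)>2\sqrt{\sigma}$, which is the stated condition. Solving the
quadratic with this sum and product, and using $k_i=-g_i$,
gives~\eqref{eq:hyperbolic}.

\end{document}
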